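# The Price of Rotary Partitions in Multi-Agent Coverage: Tight Bounds With and Without a Beacon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotary coverage control balances the workloads of $N$ agents by cutting a region into sectors around a reference point. This paper determines, up to constant factors, how much coverage performance this architecture can lose against the best equal-workload partition. The region is any fixed planar region satisfying a mild regularity condition (convex and Lipschitz regions qualify), $N\ge4$, and the ratio of the largest to the smallest density is at most $\Lambda$. For the quadratic cost, the best rotary partition has worst-case cost ratio
$$\Theta\big(\min\{N\Lambda^{1/2},\;N^{3/2}\Lambda^{1/4},\;N^{3}\}\big),$$
whereas the ratio is $\Theta(N\Lambda^{1/2})$ when the reference point is a fixed beacon. The lower bound survives adding agents, dropping workload balance, and bending the pointers with bounded distortion. The upper bound is attained with constant probability by straight pointers at a random reference point and phase. The worst-case gap between an equilibrium of the Zhai–Li dynamics and the best rotary partition is also determined. All results are proved for the costs $\|p-q\|^s$, $s\ge1$.

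## I. Introduction

Many monitoring and service missions require a team of agents to share a region in which events occur at random. Coverage control assigns a subregion and a position to each agent so that the expected service cost is small [1]. Equitable partitioning adds the requirement that all agents carry the same workload [2].

Rotary partitions meet this requirement with little communication. Zhai, Fan and Zhang [3] rotate partition bars around a fixed beacon and search for the best phase. Zhai and Li [4] remove the beacon: the agents agree on a reference point while they balance their workloads, and the stated goal is to minimize the cost over the reference point, the pointers and the agent positions. Related work treats annular and porous regions, in part by pulling sectors back through conformal maps [5], [6]. These works concern convergence and optimization within the chosen family of partitions. This leaves open how good the family itself is, and how much is gained by freeing the reference point. The answer limits every possible improvement of the control law. No such bound appears to be known.

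Several ideas from other fields are relevant.

- Sector partitions are called fans in discrete geometry, where their existence under mass constraints is studied [7].
- Comparing a restricted family of partitions with the unrestricted optimum follows the price of explainability in clustering [8].
- Assigning points by sorting a one-dimensional projection underlies sliced transport plans [9], [10]. Comparison inequalities for sliced distances, such as [11], concern the cost measured after projection. Here the cost of the sorted assignment is measured in the plane.
- Separating $N$ points by a random projection and a union bound over pairs is classical [12], and is used in Theorem 2. It does not suffice alone, because under exact balance one displaced piece of workload can shift many pointers.

For the quadratic cost, under the assumptions of Section II, the contributions are as follows.

1. A "clock face" density is constructed on which every rotary partition loses a factor of order $\min\{N\Lambda^{1/2},N^{3/2}\Lambda^{1/4},N^3\}$. This holds for every reference point, any number of sectors, and curved pointers of bounded distortion.
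2. A matching upper bound is proved for balanced partitions with straight pointers. Thus the loss is $O(N^3)$ for every density. With a fixed beacon the worst-case loss is $\Theta(N\Lambda^{1/2})$, which is unbounded already for four agents.
3. The worst-case ratio between an equilibrium of the dynamics in [4] and the optimum of the problem posed there is shown to be $\Theta(\min\{\Lambda^{2/3},(N\Lambda)^{1/2}\})$.

Section II defines the costs to be compared, and Section III proves the bounds. Section IV illustrates them for the quadratic cost. Section V concludes.

## II. Problem Formulation

Write $B(z,t)$ for an open disc, $|E|$ for area, and $u_\theta=(\cos\theta,\sin\theta)$. The region $\Omega\subset\mathbb R^2$ is compact and connected, has nonempty interior and diameter $D$, and satisfies
$$|\Omega\cap B(q,t)|\ge c_0t^2\qquad(q\in\Omega,\ 0<t\le D)\tag{1}$$
for some $c_0>0$. Convex bodies and closures of bounded Lipschitz domains, with or without holes, are examples. Cost ratios are invariant under similarities, so we assume $\overline{B(0,4)}\subset\Omega$.

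Fix $s\ge1$. Throughout, $N\ge4$ and $\Lambda\ge1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\Omega$, on $s$, and on the distortion $L$ where it appears. The symbol $\asymp$ means equality up to such constants.

Let $\mathcal D_\Lambda$ be the set of probability densities $\rho$ on $\Omega$ whose contrast $\bar\rho/\underline\rho=\sup\rho/\inf\rho$ is at most $\Lambda$, and put $d\mu=\rho\,dq$. A finite measurable partition $\mathcal P=\{\Omega_i\}$ has workloads $m_i=\mu(\Omega_i)$ and cost
$$J(\mathcal P)=\min_{p}\sum_i\int_{\Omega_i}\|p_i-q\|^s\,d\mu(q).$$
Projecting onto the convex hull of $\Omega$ does not increase distances to points of $\Omega$. Hence the $p_i$ may be taken in that hull, and $J(\mathcal P)\le D^s$. A partition is *balanced* if it has $N$ cells of workload $1/N$.

A *rotary partition* is cut out by finitely many pointers $r+\mathbb R_+u_{\varphi_i}$ from a reference point $r\in\mathbb R^2$. The point $r$ and the phase $\varphi=\varphi_1$ determine a balanced rotary partition $\mathcal P(r,\varphi)$ up to null sets. Define
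$$
\begin{aligned}
J_{\rm bal}&=\inf_{\mathcal P\text{ balanced}}J(\mathcal P),&
J_{\rm rot}&=\inf_{r,\varphi}J(\mathcal P(r,\varphi)),\\
J_{b}&=\inf_{\varphi}J(\mathcal P(b,\varphi)),&
J_{\rm eq}&=\sup_{r,\varphi}J(\mathcal P(r,\varphi)).
\end{aligned}
$$
Here $J_{\rm rot}$ is the optimal value of problem (8) in [4], and $J_b$ is the optimal value for a fixed beacon $b$.

The right-hand sides of the partition dynamics (4)–(5) in [4] vanish whenever the workloads agree and the reference points agree. Every $\mathcal P(r,\varphi)$, with optimally placed agents, is therefore an equilibrium. The quantity $J_{\rm eq}$ is the worst cost among these equilibria.

The lower bound covers a larger family. Call a finite partition *$L$-rotary* if there is a map $\Phi:\overline{B(0,2)}\to\mathbb R^2$ with
$$L^{-1}\|q-q'\|\le\|\Phi(q)-\Phi(q')\|\le L\|q-q'\|$$
such that, for almost every $\theta$, the set $\Phi^{-1}(\{tu_\theta:t>0\})$ lies in a single cell. The number of cells and their workloads are unrestricted. Every rotary partition is $1$-rotary, with $\Phi(q)=q-r$.

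Finally, put $\delta_*=N^{-1/2}\Lambda^{-1/(s+2)}$ and
$$
\Psi=\min\{\delta_*^{-s},\,N\delta_*^{1-s},\,N^{2s-1}\}
=\min\Big\{N^{\frac s2}\Lambda^{\frac{s}{s+2}},\ N^{\frac{s+1}2}\Lambda^{\frac{s-1}{s+2}},\ N^{2s-1}\Big\}.
$$

## III. Main Results

### A. Cost of Unrestricted Partitions

By (1), $\Omega$ is a connected Ahlfors regular space of dimension two. Gigante and Leopardi [13, Corollary 1 and Theorem 2] prove the following for such a space. There are $a_1,a_2>0$ such that, for every $M\ge1$, $\Omega$ has a partition into $M$ sets, each contained in a disc of radius $a_2M^{-1/2}$ and containing a set $\Omega\cap B(z,a_1M^{-1/2})$ with $z\in\Omega$. For all sufficiently large $M$, the sets can be chosen with equal areas.

Together with $J\le D^s$ for small $N$, this gives
$$J_{\rm bal}\le CN^{-s/2}\quad\text{for the uniform density.}\tag{2}$$
The next lemma is the standard volume bound of quantization theory.

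**Lemma 1.** *For every $\rho\in\mathcal D_\Lambda$, one has $J_{\rm bal}\ge c\,\delta_*^s$.*

*Proof.* The discs of radius $t$ around $N$ agents cover an area of at most $N\pi t^2$. Taking $N\pi t^2=|\Omega|/2$ gives $J_{\rm bal}\ge c\underline\rho N^{-s/2}$. Taking $N\pi t^2=1/(2\bar\rho)$ leaves at least half of the workload uncovered, so $J_{\rm bal}\ge c(N\bar\rho)^{-s/2}$. Either $\underline\rho\ge\Lambda^{-s/(s+2)}$ or $\bar\rho\le\Lambda^{2/(s+2)}$, and the claim follows in both cases. ∎

The following lemma completes a given pattern of hot spots to a positive density that is cheap to cover.

**Lemma 2.** *There is a constant $C_1\ge1$ with the following property. Let $0<\delta\le N^{-1/2}$ and $k\le N/2$. Let $Q_1,\dots,Q_k\subset\Omega$ be disjoint sets of area at least $\delta^2$ and diameter at most $6\delta$. Then some probability density satisfies*
$$\rho\ge\frac1{N|Q_j|}\text{ on }Q_j,\qquad \bar\rho/\underline\rho\le C_1(N\delta^2)^{-\frac{s+2}2},\qquad J_{\rm bal}\le C\delta^s.$$
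*In particular, $\rho\in\mathcal D_\Lambda$ if $\delta\ge C_2\delta_*$, where $C_2=C_1^{1/(s+2)}$.*

*Proof.* Take the partition $V_1,\dots,V_M$ from [13] with $M=N-k\ge N/2$. Each $V_j$ has diameter at most $CN^{-1/2}$. By (1), it contains a set $U_j$ of diameter at most $C\delta$ and area at least $c\delta^2$.

Let $\beta=c_1(N\delta^2)^{s/2}$, with the constant $c_1$ small enough that $\beta|V_j|\le1/N$. Define $N$ nonnegative functions, each of integral $1/N$:
$$g_j=\frac{\mathbf 1_{Q_j}}{N|Q_j|}\quad(j\le k),\qquad g_{k+j}=\beta\mathbf 1_{V_j}+\Big(\frac1N-\beta|V_j|\Big)\frac{\mathbf 1_{U_j}}{|U_j|}\quad(j\le M).$$
Their sum $\rho$ satisfies $\beta\le\rho\le C/(N\delta^2)$, which gives the contrast bound.

Choose $p_j\in Q_j$ and $p_{k+j}\in U_j$. Since $\beta N^{-s/2}=c_1\delta^s$, one has
$$\sum_i\int\|q-p_i\|^sg_i(q)\,dq\le C\delta^s.$$
To obtain a partition, cut $\Omega$ into finitely many pieces $W$ of diameter at most $\delta$. Divide each piece so that agent $i$ receives workload $\int_Wg_i$. The result is balanced and costs at most $\sum_i\int(\|q-p_i\|+\delta)^sg_i\le C\delta^s$. ∎

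### B. A Lower Bound for Every Reference Point

The example is a clock face, consisting of a small ring $H$ (the hub) and $n$ marks $G$ on the unit circle:
$$H=\{q:\ell\le\|q\|\le\ell+h\},\qquad G=\bigcup_{j=1}^nB(z_j,h),\qquad z_j=u_{2\pi j/n}.$$
Wherever the reference point lies, the shadow of the hub falls on some marks. The agents serving those directions must then serve two distant places.

**Lemma 3.** *For every $L\ge1$ there is $K\ge1$ with the following property. Suppose that $0<h\le\ell\le1/8$, $nh\ge\ell$, $n\ell\ge K$, and $\rho\ge\lambda$ on $H\cup G$. Then every $L$-rotary partition satisfies $J(\mathcal P)\ge c\lambda\ell^2h$.*

*Proof.* Suppose $\overline{B(z,t)}\subset B(0,2)$. By invariance of domain, $\Phi(B(z,t))$ is open, and its boundary lies in $\Phi(\partial B(z,t))$. Hence
$$\Phi(B(z,t))\supset B(\Phi(z),t/L).\tag{3}$$
Rotate the target plane so that $\Phi(0)=Ru_0$ with $R\ge0$. Put
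$$a=\frac{\ell}{2L},\qquad\alpha=\frac a{R+a},\qquad I=[-\alpha,\alpha],\qquad S=R+1.$$

*Step 1: every ray with direction in $I$ crosses the hub.* Let $\theta\in I$. Since
$$\|(R+a)u_\theta-Ru_0\|\le a+R\alpha<2a,$$
the point $(R+a)u_\theta$ lies in $\Phi(B(0,\ell))$ by (3). Let $T>R+a$ be the first subsequent parameter at which the ray leaves $\Phi(B(0,1))$.

The curve $\gamma(t)=\Phi^{-1}(tu_\theta)$, $R+a\le t\le T$, is $L$-Lipschitz and runs from $B(0,\ell)$ to the unit circle. Therefore $\{t\ge R+a:tu_\theta\in\Phi(H)\}$ has length at least $h/L$.

*Step 2: many of these rays cross a mark.* Call $\theta'\in I$ *good* if $\{t\ge R+a:tu_{\theta'}\in\Phi(G)\}$ has length at least $h/(2L)$.

Take $\theta$ and $T$ as in Step 1. From $1/L\le\|Tu_\theta-Ru_0\|\le L$ and $R\alpha<a\le1/(16L)$, one gets
$$R+\frac{15}{16L}\le T\le R+L.$$
Some $z_j$ lies within $\pi/n$ of $\gamma(T)$, so $w=\Phi(z_j)$ lies within $\pi L/n$ of $Tu_\theta$. Since $n\ge K$, a large $K$ ensures $R+a\le\|w\|\le R+2L$. The direction of $w$ differs from $\theta$ by at most $\eta=C/(nS)$.

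Suppose that $\theta'$ is within $h/(2L(R+2L))$ of the direction of $w$. Then $tu_{\theta'}\in B(w,h/L)$ whenever $\|w\|\le t<\|w\|+h/(2L)$. By (3), such a $\theta'$ is good if it belongs to $I$.

Since $h\ge\ell/n$, the radius of this arc of directions is at least $c\ell\eta$, where we may take $c\le1$. Apply this with $\theta$ the midpoint of any subinterval of $I$ of length $4\eta$. That subinterval then contains good directions of measure at least $2c\ell\eta$.

The length of $I$ is $2\alpha\ge\ell/(LS)$, which is at least $4\eta$ when $K$ is large. Hence the good directions have total measure at least $c\ell\alpha$.

*Step 3: the cost.* The distance between $H$ and $G$ exceeds $1/2$. The agent serving a good ray is thus at distance at least $1/4$ from one of these two sets. The map $\Phi$ enlarges areas by a factor of at most $L^2$. Polar coordinates in the target plane now give
$$J(\mathcal P)\ge L^{-2}\lambda\,4^{-s}\cdot c\ell\alpha\cdot(R+a)\frac h{2L}.$$
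Since $\alpha(R+a)=\ell/(2L)$, the claim follows, uniformly in $R$. ∎

Taking $\ell=h=1/8$ and $n\ge8K$ shows that, for every density,
$$J(\mathcal P)\ge c\underline\rho\quad\text{for every $L$-rotary partition }\mathcal P.\tag{4}$$

**Theorem 1.** *For all $L\ge1$, $N\ge4$ and $\Lambda\ge1$, there is $\rho\in\mathcal D_\Lambda$ such that every $L$-rotary partition satisfies*
$$J(\mathcal P)\ge c\,\Psi J_{\rm bal}.$$
*Here $J_{\rm bal}$ uses $N$ agents, while $\mathcal P$ may use any number of agents and need not be balanced.*

*Proof.* Let $N_0$ be a large constant depending on $L$. If $N<N_0$ or $\Lambda<C_1$, then $\Psi\le CN^{s/2}$, and the uniform density works by (2) and (4). Otherwise put
$$n=\Big\lfloor\frac N{1000}\Big\rfloor,\qquad\delta=\max\Big\{C_2\delta_*,\frac K{n^2}\Big\},\qquad\ell=\min\Big\{\frac18,n\delta\Big\},\qquad h=\frac{n\delta^2}{\ell}.$$
For large $N_0$, one has $\delta\le N^{-1/2}$ and $n\ge8K$. Since $h=\max\{\delta,8n\delta^2\}$, it follows that $\delta\le h\le\ell$, $nh\ge\ell$ and $n\ell\ge K$. Thus Lemma 3 applies.

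Consider the squares of a grid of side $\delta$ that meet $H\cup G$. They lie within distance $2h$ of this set, and in particular in $\Omega$. The $2h$-neighborhood of $H$ has area at most $40\pi\ell h$. For the $2h$-neighborhood of $G$ there are two cases.

- If $\ell=n\delta$, its area is at most $9\pi nh^2=9\pi\ell h$.
- If $\ell=1/8$, it lies in the annulus with radii $1\pm3h$, whose area is $96\pi\ell h$.

As $\ell h=n\delta^2$, there are at most $136\pi n\le N/2$ such squares. Lemma 2 supplies $\rho\in\mathcal D_\Lambda$ with $J_{\rm bal}\le C\delta^s$ and $\rho\ge1/(N\delta^2)$ on $H\cup G$. By Lemma 3,
$$J(\mathcal P)\ge c\,\frac{\ell^2h}{N\delta^2}=c\,\frac{n\ell}N\ge c\min\{1,N\delta\}.$$
Hence $J(\mathcal P)/J_{\rm bal}\ge c\min\{\delta^{-s},N\delta^{1-s}\}$. This minimum is nonincreasing in $\delta$ and equals $N^{2s-1}$ at $\delta=N^{-2}$. Since $\delta\le C\max\{\delta_*,N^{-2}\}$, it is at least $c\Psi$. ∎

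*Remark 1.* Suppose that $\Phi$ is injective and holomorphic on $B(0,4)$. By Koebe's distortion theorem, $\Phi/|\Phi'(0)|$ is bi-Lipschitz on $\overline{B(0,2)}$ with an absolute constant. One density therefore gives the bound of Theorem 1 for all conformal pullbacks of sectors at once, even if the map is chosen after the density is known.

### C. A Matching Upper Bound

The main difficulty is exact balance. If some workload appears in the wrong angular position, all the pointers in between must shift. The next lemma charges these shifts to the displaced workload with bounded multiplicity.

**Lemma 4.** *Let $\{A_i\}$ be a balanced partition, let $p_1,\dots,p_N\in\mathbb R^2$, and let $t_1<\dots<t_N$. Let $\theta:\Omega\to\mathbb R$ be measurable with $\mu$-null level sets. Let $S_1,\dots,S_N$ be the balanced partition obtained by sorting $\Omega$ by increasing $\theta$. Put*
$$E_l=\bigcup_i\{q\in A_i:|t_l-t_i|\le2|\theta(q)-t_i|\},\qquad W=\sum_l\int_{E_l}\|q-p_l\|^sd\mu.$$
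*Then*
$$\sum_k\int_{S_k}\|q-p_k\|^sd\mu\le2\cdot4^sW.$$

*Proof.* Let $V_j$ be the set of $q$ for which $t_j$ is nearest to $\theta(q)$, with ties going to the smaller index. If $q\in A_i\cap V_j$, then $|t_j-t_i|\le2|\theta(q)-t_i|$. Consequently,
$$A_i\cap V_j\subset E_l\quad\text{for every $l$ between $i$ and $j$, inclusive.}\tag{5}$$
In particular, $V_j\subset E_j$. With $\gamma_{jk}=\mu(V_j\cap S_k)$, the triangle inequality gives
$$\sum_k\int_{S_k}\|q-p_k\|^sd\mu\le2^{s-1}\Big(W+\sum_{j,k}\gamma_{jk}\|p_j-p_k\|^s\Big).\tag{6}$$

Write $V_{\le j}=\bigcup_{j'\le j}V_{j'}$, and define $A_{\ge k}$ and $S_{\ge k}$ similarly. For $j<k$, set $Z_{jk}=V_{\le j}\cap A_{\ge k}$. By (5), $Z_{jk}\subset E_j\cap E_k$. The set $V_{\le j}$ is a sublevel set of $\theta$, and $S_{\ge k}$ is a superlevel set. Hence
$$\mu(Z_{jk})\ge\Big(\mu(V_{\le j})-\frac{k-1}N\Big)_+=\mu(V_{\le j}\cap S_{\ge k})=\sum_{j'\le j,\ k'\ge k}\gamma_{j'k'}.\tag{7}$$

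We choose sets $T_{jk}\subset Z_{jk}$ of measure $\gamma_{jk}$ so that two of them are disjoint whenever they have the same first index or the same second index. Process the pairs $j<k$ in nonincreasing order of $k-j$. When $(j,k)$ is reached, the earlier sets to be avoided are $T_{jk'}$ with $k'>k$ and $T_{j'k}$ with $j'<j$. By (7), their total measure is at most $\mu(Z_{jk})-\gamma_{jk}$. Since $\mu$ has no atoms, $T_{jk}$ can be chosen.

For fixed $j$, the sets $T_{jk}$ are disjoint subsets of $E_j$. For fixed $k$, they are disjoint subsets of $E_k$. Therefore
$$\sum_{j<k}\gamma_{jk}\|p_j-p_k\|^s\le2^{s-1}\sum_{j<k}\int_{T_{jk}}\big(\|q-p_j\|^s+\|q-p_k\|^s\big)d\mu\le2^sW.$$
Reversing the order gives the same bound for the pairs $j>k$. Substituting both bounds in (6) proves the lemma. ∎

**Theorem 2.** *Let $r$ be uniform in the interior of $\Omega$, and let $\varphi$ be independent and uniform in $[0,2\pi)$. For every $\rho\in\mathcal D_\Lambda$ and $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*
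$$J(\mathcal P(r,\varphi))\le C\varepsilon^{-s}\min\big\{1,\ NJ_{\rm bal}^{1/s},\ N^{2s-1}J_{\rm bal}\big\}\le C\varepsilon^{-s}\,\Psi J_{\rm bal}.$$

*Proof.* Choose a balanced partition $\{A_i\}$ and distinct points $p_i$ in the convex hull of $\Omega$ with total cost at most $2J_{\rm bal}$. This is possible after a small perturbation, since $J_{\rm bal}>0$. Put $e(q)=\|q-p_i\|$ for $q\in A_i$, and $d_{il}=\|p_i-p_l\|$.

Let $\theta(q)\in[0,2\pi)$ be the counterclockwise angle from $u_\varphi$ to $q-r$, and let $t_i=\theta(p_i)$. The $t_i$ are almost surely distinct. After relabeling, Lemma 4 applies, and its sorted partition is $\mathcal P(r,\varphi)$. The sum $W$ does not depend on the labeling.

*Step 1: a necessary displacement.* Let $\angle(x,y)\in[0,\pi]$ be the angle subtended at $r$, and let $R_i=\|r-p_i\|$. One always has
$$\angle(q,p_i)\le\pi\|q-p_i\|/R_i.$$
For $i\ne l$, define
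$$\sigma_i=\frac{R_i}\pi\min\{t_i,2\pi-t_i\},\qquad\tau_{il}=\min\Big\{\sigma_i,\ \frac{R_i\,\angle(p_i,p_l)}{2\pi}\Big\}.$$
Suppose $q\in A_i\cap E_l$ and $e(q)<\sigma_i$. The short arc of directions from $p_i$ to $q$ then avoids the first pointer, so $|\theta(q)-t_i|=\angle(q,p_i)$. It follows that $\angle(p_i,p_l)\le|t_l-t_i|\le2\pi e(q)/R_i$. In all cases, therefore,
$$q\in A_i\cap E_l\ \Longrightarrow\ e(q)\ge\tau_{il}.$$
Since $\|q-p_l\|\le e(q)+d_{il}$ on $A_i$, Lemma 4 yields
$$J(\mathcal P(r,\varphi))\le C(NJ_{\rm bal}+X),\qquad X=\sum_{i\ne l}d_{il}^s\,\mu\{q\in A_i:e(q)\ge\tau_{il}\}.\tag{8}$$

*Step 2: small thresholds are unlikely.* Given $r$, the variable $\sigma_i$ is uniform on $[0,R_i]$. Thus $\Pr(\sigma_i\le v)\le v\,\mathbb E[1/R_i]\le Cv$.

Let $y$ be the distance from $r$ to the line through $p_i$ and $p_l$. Computing the area of the triangle $rp_ip_l$ in two ways gives
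$$d_{il}\,y=R_i\|r-p_l\|\sin\angle(p_i,p_l)\le DR_i\,\angle(p_i,p_l).$$
If the second term in $\tau_{il}$ is at most $v$, then $r$ lies in a strip of width $4\pi Dv/d_{il}$. Since $d_{il}\le D$, the two estimates combine to give
$$\Pr(\tau_{il}\le v)\le Cv/d_{il}\qquad(v\ge0).\tag{9}$$

*Step 3: two estimates for $X$.* By (9), Fubini's theorem and Hölder's inequality,
$$\mathbb EX\le C\sum_{i\ne l}d_{il}^{s-1}\int_{A_i}e\,d\mu\le CNJ_{\rm bal}^{1/s}.$$
Let $\mathcal G$ be the event that $\tau_{il}>c_2\varepsilon d_{il}/N^2$ for all $i\ne l$. For a small constant $c_2$, (9) and a union bound give $\Pr(\mathcal G)\ge1-\varepsilon/2$.

On $\mathcal G$, a point $q\in A_i$ contributes to the $(i,l)$ term of $X$ only if $d_{il}\le N^2e(q)/(c_2\varepsilon)$. Using (9) again,
$$\mathbb E[X\mathbf 1_{\mathcal G}]\le C\sum_{i\ne l}\int_{A_i}\Big(\frac{N^2e}{c_2\varepsilon}\Big)^{s-1}e\,d\mu\le C\varepsilon^{1-s}N^{2s-1}J_{\rm bal}.$$
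Markov's inequality for $X\mathbf 1_{\mathcal G}$ shows that, with probability at least $1-\varepsilon$,
$$X\le C\varepsilon^{-s}\min\{NJ_{\rm bal}^{1/s},\,N^{2s-1}J_{\rm bal}\}.$$
The term $NJ_{\rm bal}$ in (8) obeys the same bound, and every partition costs at most $D^s$. This proves the first inequality. The second follows on dividing by $J_{\rm bal}$ and applying Lemma 1. ∎

**Corollary 1.** *For all $N\ge4$ and $\Lambda\ge1$,*
$$\sup_{\rho\in\mathcal D_\Lambda}\frac{J_{\rm rot}}{J_{\rm bal}}\asymp\Psi.$$
*The same holds if the reference point is confined to the interior of $\Omega$.*

*Proof.* Apply Theorem 1 with $L=1$ and Theorem 2 with $\varepsilon=1/2$. ∎

The random choice in Theorem 2 uses no information about the density. Once the agents share it, they can reach the partition by the neighbor law of [3] with one pointer held fixed.

**Corollary 2.** *Fix $r$ in the interior of $\Omega$ and $\varphi_1=\varphi$. From any initial phases $\varphi_1<\dots<\varphi_N<\varphi_{N+1}:=\varphi_1+2\pi$, the law*
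$$\dot\varphi_i=\kappa(m_i-m_{i-1}),\qquad2\le i\le N,\quad\kappa>0,$$
*keeps the pointers ordered and converges exponentially to $\mathcal P(r,\varphi)$.*

*Proof.* Let $F(\psi)$ be the workload swept from $\varphi$ to $\psi$, extended by $F(\psi+2\pi)=F(\psi)+1$. Since $r$ is interior, $F$ is increasing and bi-Lipschitz.

For almost every time, $m_i=F(\varphi_{i+1})-F(\varphi_i)$ satisfies
$$\dot m_i=w_{i+1}(m_{i+1}-m_i)+w_i(m_{i-1}-m_i),$$
with bounded $w_i\ge0$ and $w_1=w_{N+1}=0$. Hence the workloads stay positive.

Put $y_i=F(\varphi_i)-(i-1)/N$, so that $y_1=y_{N+1}=0$. Let $\varphi_i^*=F^{-1}((i-1)/N)$ and
$$V=\sum_{i=2}^N\int_{\varphi_i^*}^{\varphi_i}\Big(F(\psi)-\frac{i-1}N\Big)d\psi.$$
This function lies between two positive multiples of $\sum_iy_i^2$. Moreover,
$$\dot V=-\kappa\sum_{i=1}^N(y_{i+1}-y_i)^2\le-\kappa N^{-2}\sum_iy_i^2,$$
which proves exponential convergence. ∎

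### D. Fixed Beacons and Arbitrary Equilibria

The density-independent bound $N^{2s-1}$ is lost if the reference point is fixed in advance, even when the phase is optimal.

**Theorem 3.** *For all $N\ge4$ and $\Lambda\ge1$, uniformly in $b\in\mathbb R^2$,*
$$\sup_{\rho\in\mathcal D_\Lambda}\frac{J_b}{J_{\rm bal}}\asymp\sup_{\rho\in\mathcal D_\Lambda}\frac{J_{\rm eq}}{J_{\rm bal}}\asymp N^{\frac s2}\Lambda^{\frac s{s+2}}.$$

*Proof.* Since $J_b\le J_{\rm eq}\le D^s$, Lemma 1 gives both upper bounds. It remains to find a density with $J_b\ge c\,\delta_*^{-s}J_{\rm bal}$.

Put $\delta=C_2\delta_*$. If $\delta>N^{-1/2}/2$, then $\Lambda$ is bounded by a constant, and the uniform density works by (2) and (4).

Otherwise, rotate the coordinates so that $b=(0,-R)$ with $R\ge0$. On $Q=[-\frac14,\frac14]\times[\frac12,1]$, define
$$T(x,y)=\Big(x+\frac x{y+R},\ y+1\Big).$$
The points $q$ and $Tq$ lie on the same ray from $b$ and are at least $1$ apart. The map $T$ is injective, its Jacobian determinant lies in $[1,3]$, and $T(Q)\subset\Omega\setminus Q$. It maps a grid square of side $\delta$ to a set of diameter at most $6\delta$.

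Choose $n=\lfloor N/4\rfloor$ disjoint grid squares $Q_j\subset Q$ of side $\delta$. Apply Lemma 2 to the $2n$ sets $Q_j$ and $T(Q_j)$. This gives $\rho\in\mathcal D_\Lambda$ with $J_{\rm bal}\le C\delta^s$ and $\rho\ge1/(3N\delta^2)$ on all these sets.

In a rotary partition at $b$, the points $q$ and $Tq$ share an agent $p(q)$. The cost is therefore at least
$$\frac1{3N\delta^2}\int_{\bigcup_jQ_j}\big(\|q-p(q)\|^s+\|Tq-p(q)\|^s\big)dq\ge\frac{2^{1-s}n}{3N}\ge c.$$
This proves the claim. ∎

The last theorem compares the equilibria of [4] with the optimum of the problem that they are meant to solve.

**Theorem 4.** *For all $N\ge4$ and $\Lambda\ge1$,*
$$\sup_{\rho\in\mathcal D_\Lambda}\frac{J_{\rm eq}}{J_{\rm rot}}\asymp\min\Big\{\Lambda^{\frac s{s+1}},\ (N\Lambda)^{\frac s{s+2}}\Big\}.$$

*Proof.* Let $\delta_0=\max\{\Lambda^{-1/(s+1)},(N\Lambda)^{-1/(s+2)}\}$. The claimed order is $\delta_0^{-s}$, and
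$$\Lambda\delta_0^s\min\{\delta_0,N\delta_0^2\}=1.\tag{10}$$

*Upper bound.* It suffices to show that $J_{\rm rot}\ge c\delta_0^s$. If $\underline\rho\ge\delta_0^s$, this follows from (4). Otherwise $\bar\rho\le\Lambda\delta_0^s$.

In a rotary partition with $N$ cells, consider the points of $\Omega$ within distance $t$ of their own agent. Their area is at most $N\pi t^2$. It is also at most $Ct$, by polar coordinates. Indeed, on each ray these points lie in an interval of length $2t$. The measure of the directions from $r$ that meet $\Omega$, multiplied by the largest distance from $r$ to $\Omega$, is at most $4\pi D$.

By (10), for $t=c\delta_0$ with $c$ small, these points carry at most half of the workload. The cost is thus at least $t^s/2$.

*Lower bound.* Put $\delta=2\delta_0$. The ratio is always at least $1$, so we may assume that $\delta\le1$ and $\pi D^2\delta^s\le1/4$. Let $\Omega_1,\dots,\Omega_N$ be consecutive sectors of angle $2\pi/N$ at the origin. Then $\delta^s|\Omega_k|\le1/(4N)$.

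Inside $\Omega_k$, choose a polar rectangle $Q_k$ of angular width $\min\{1/N,\delta\}$. Its radii range over $[1,1+\delta]$ for odd $k$ and over $[3,3+\delta]$ for even $k$. Define
$$\rho=\delta^s+\sum_k\Big(\frac1N-\delta^s|\Omega_k|\Big)\frac{\mathbf 1_{Q_k}}{|Q_k|}.$$
Since $|Q_k|\ge\delta\min\{1/N,\delta\}$, the contrast is at most
$$2\max\{\delta^{-s-1},\,\delta^{-s-2}/N\}\le\Lambda.$$
The sectors $\Omega_k$ are balanced. Placing agent $k$ in $Q_k$ gives $J_{\rm rot}\le C\delta^s$.

Now turn every pointer until it bisects the workload of its sector. The new rotary partition is also balanced. For each $k<N$, one of its cells contains workload at least $1/(4N)$ from each of $Q_k$ and $Q_{k+1}$. These two sets are at least $1$ apart. Therefore
$$J_{\rm eq}\ge\frac{N-1}{4N}\,2^{-s}\ge c,$$
which completes the proof. ∎

## IV. Illustration for the Quadratic Cost

For the classical location problem, $s=2$, the results give the following worst-case ratios. Every entry is tight up to constants depending only on $\Omega$.

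| Partition | Compared with | Order of the worst ratio |
|---|---|---|
| Best with a fixed beacon | Best balanced | $N\Lambda^{1/2}$ |
| Best beacon-free, $\Lambda\le N^2$ | Best balanced | $N\Lambda^{1/2}$ |
| Best beacon-free, $N^2\le\Lambda\le N^6$ | Best balanced | $N^{3/2}\Lambda^{1/4}$ |
| Best beacon-free, $\Lambda\ge N^6$ | Best balanced | $N^3$ |
| Worst equilibrium | Best balanced | $N\Lambda^{1/2}$ |
| Worst equilibrium | Best beacon-free | $\min\{\Lambda^{2/3},(N\Lambda)^{1/2}\}$ |

The clock face explains the exponent three. With hot spots of size $\delta\le1/N$, the hub has radius of order $N\delta$, and the marks are of order $1/N$ apart. The shadow of the hub cannot fit between two marks until $\delta$ falls to order $N^{-2}$. At that scale, every rotary partition pays at least order $N\delta=N^{-1}$, while an unrestricted balanced partition pays $O(\delta^2)=O(N^{-4})$.

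## V. Conclusion

This paper determined the worst-case order of the loss caused by rotary partitions, jointly in the number of agents and the density contrast, for regular planar regions and costs $\|p-q\|^s$ with $s\ge1$. For the quadratic cost, freeing the reference point improves this order only when the contrast grows faster than $N^2$, and it caps the loss at $\Theta(N^3)$. No control law that ends in a rotary partition can have a smaller worst-case order, even with more agents or with curved pointers of bounded distortion.

The constants were not optimized. The statements about equilibria concern the worst equilibrium, and do not describe the outcome of the dynamics from a typical initial condition.
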